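# A large-update primal-dual interior point method for semidefinite optimization with one factorization and $O(\sqrt n)$ rank-one scaling corrections per update

Claude

*Autonomous unpublished manuscript*

**Abstract.** We propose a deterministic large-update interior-point method for semidefinite optimization with $n\times n$ matrices. It works in exact arithmetic and starts from a strictly feasible point in a fixed wide neighborhood of the central path. Each outer iteration divides the duality gap by at least a prescribed factor $\kappa>1$ and computes the inverse Newton matrix from scratch only once. For any integer $0\le r\le\sqrt{\kappa n}$, it then needs $O(\kappa n/(r+1))$ inner iterations and at most $r$ rank-one corrections of the scaling matrix. For fixed $\kappa$, both counts can be made $O(\sqrt n)$. We also consider all deterministic methods that start on the central path, access the data only through Newton systems, and change the scaling in at most $r$ directions. For $2\le\kappa\le n$ and $r\le n/20$, the optimal worst-case number of systems for a $\kappa$-fold reduction of the gap is $\Theta(\sqrt{\kappa n}+\kappa n/(r+\sqrt\kappa))$.

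**Keywords.** Complexity analysis; Interior point methods; Partial updating; Semidefinite optimization.

**2020 MSC.** 90C22, 90C51.

## 1. Introduction

Primal-dual interior point methods (IPMs) for semidefinite optimization (SDO) spend most of their work on forming and factoring the Newton matrix. This $m\times m$ matrix, where $m$ is the number of constraints, depends on an $n\times n$ scaling matrix $W$. The cost of a method is therefore governed both by its number of iterations and by how much $W$ changes between them.

Peng et al. [17] and Bai et al. [2] showed that suitable kernel functions give large-update methods with $O(\sqrt n\log n\log\frac n\varepsilon)$ iterations. Wu and Zhang [21, Theorem 3.11] analyzed a hyperbolic kernel for SDO. Their bound is $O(pn^{\frac{p+2}{2(p+1)}}\log\frac n\varepsilon)$, which has the same order when $p=\Theta(\log n)$. With different search directions, Ai and Zhang [1] removed the factor $\log n$ in a wide neighborhood, and Li and Terlaky [11] extended this to SDO. All these methods recompute the scaling at every iteration.

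Karmarkar [10] introduced partial updating of the scaling. For linear optimization (LO), Gonzaga [5] needed $O(n)$ rank-one changes per constant-factor reduction of the gap. For SDO, the schemes of Jiang et al. [7] and Huang et al. [6] make changes of total rank $\widetilde O(n)$ per such reduction, spread over the iterations. Recently, Song and Zhang obtained $\widetilde O(\sqrt m)$ iterations with a new barrier [19]. They also obtained faster randomized algorithms [20], using the fact that $H$ short steps change the slack substantially in only $O(H^2)$ directions. For a large update, $H$ has order $\sqrt n$, so this estimate is again $O(n)$.

Gondzio and Sobral [4] analyzed the reuse of a factorization by quasi-Newton steps. Closest to our work, Jiang, Kyng and Zöcklein [8] gave a long-step method for LO with one matrix inversion per update. It recenters by solving a fixed-point equation with randomized coordinate mirror descent.

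In this paper we show that, after one factorization, scaling changes of total rank $O(\sqrt n)$ suffice for an entire large update in SDO, while the number of inner iterations remains $O(\sqrt n)$. The table gives the cost of one update, for a fixed update parameter and a strictly feasible start in a fixed wide neighborhood.

| | inner iterations | factorizations | rank-one corrections of $W$ |
|---|---|---|---|
| [21], $p=\Theta(\log n)$ | $O(\sqrt n\log n)$ | $O(\sqrt n\log n)$ | not used |
| Theorem 3.6, $r=\lfloor\sqrt n\rfloor$ | $O(\sqrt n)$ | $1$ | at most $\sqrt n$ |
| Theorem 3.6, $0\le r\le\sqrt n$ | $O(n/(r+1))$ | $1$ | at most $r$ |

The iteration order alone is known from [11]; the improvement is that it is attained with so little change in the scaling. Theorem 4.2 shows that the trade-off in the table is optimal up to constants, for reduction factors of at least two, among deterministic methods that see the data only through Newton systems. It also determines the dependence on the reduction factor. We claim no improvement over the running times that [19, 20] obtain with fast matrix multiplication.

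Several ingredients come from earlier work. With a frozen scaling, our step is a variant of Douglas–Rachford splitting [13], which has been combined with barriers in [12, 18]. It uses the Chen–Harker–Kanzow–Smale function [9], as does [8]. Preconditioning a first-order method by a central-path scaling is studied in [22], and rank-one rescaling is the mechanism of [3, 16]. The main new ingredient is a potential, valid for noncommuting matrices, that pays for every rank-one correction out of the duality gap.

We use the following notation. The space of real symmetric $n\times n$ matrices is $\mathbb S^n$, with $\langle X,S\rangle=\operatorname{tr}(XS)$. The Frobenius and spectral norms are $\|\cdot\|$ and $\|\cdot\|_2$. For nonsingular $G$, we write
$$G\cdot(X,S)=(GXG^\top,\;G^{-\top}SG^{-1}).$$
This operation preserves $\langle X,S\rangle$.

## 2. Preliminaries

### 2.1. Matrix functions

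Scalar functions act on symmetric matrices through their eigenvalues. Let $Z=\sum_i z_iu_iu_i^\top$ and $Y=\sum_jw_jv_jv_j^\top$ be spectral decompositions, and put $p_{ij}=(u_i^\top v_j)^2$. These numbers are nonnegative, with row and column sums equal to one. Expanding the traces gives
$$\langle f(Z),g(Y)\rangle=\sum_{i,j}p_{ij}f(z_i)g(w_j),\qquad \|f(Y)-f(Z)\|^2=\sum_{i,j}p_{ij}\big(f(w_j)-f(z_i)\big)^2.\tag{2.1}$$
As in the usual proof of Klein's inequality, this turns scalar inequalities into trace inequalities.

### 2.2. The central path and the Newton system

Let $A_1,\dots,A_m\in\mathbb S^n$ be linearly independent, and let $\mathcal AX=(\langle A_i,X\rangle)_{i=1}^m$. The primal and dual problems are
$$\min\{\langle C,X\rangle:\mathcal AX=b,\ X\succeq0\},\qquad \max\{b^\top y:\mathcal A^*y+S=C,\ S\succeq0\}.$$
Since $S$ determines $y$, we usually omit $y$. The central path consists of the strictly feasible pairs for which $XS$ is a multiple of $I$. We work in its wide neighborhood
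$$\mathcal N(\tau)=\{(X,S)\text{ strictly feasible}:\ \langle X,S\rangle\le\tau n\,\lambda_{\min}(XS)\},\qquad\tau\ge2.$$

The Nesterov–Todd (NT) scaling [15] of $(X,S)$ is the matrix $W\succ0$ with $WSW=X$. Suppose that $(X,S)\in\mathcal N(\tau)$ and $\mu=\langle X,S\rangle/(\tau n)$. Then
$$\mu^{-1/2}(X,S)=W^{1/2}\cdot(V,V)\quad\text{with }V\succeq I,\tag{2.2}$$
because $V\succ0$ and $V^2$ is similar to $XS/\mu$.

Put $\mathcal L=\ker\mathcal A$. For any $W\succ0$ and $B\in\mathbb S^n$, the *Newton system*
$$\Delta X\in\mathcal L,\qquad\Delta S\in\mathcal L^\perp,\qquad\Delta X+W\Delta SW=B\tag{2.3}$$
has a unique solution. It is given by $\Delta S=\mathcal A^*M(W)^{-1}\mathcal AB$, where $M(W)_{ij}=\operatorname{tr}(A_iWA_jW)$ is the Newton matrix.

A *factorization* is a computation of $M(W)^{-1}$ from scratch. A *rank-one correction* replaces $W$ by $W'=W+\gamma vv^\top\succ0$. Direct expansion gives
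$$M(W')=M(W)+\gamma\,U^\top(W+W')U,\qquad U=[A_1v,\dots,A_mv]\in\mathbb R^{n\times m},\tag{2.4}$$
so the inverse can be updated by the Woodbury formula.

### 2.3. Weights and levels

**Definition 2.1.** A pair $(X,S)$ of symmetric matrices has *weight* $t\ge0$ if $\mathcal AX=tb$ and $\mathcal A^*y+S=tC$ for some $y$. It has *level* $c\ge0$ if
$$\begin{pmatrix}X&cI\\cI&S\end{pmatrix}\succeq0.$$

**Lemma 2.2.**

1. *Weights add when pairs are added. A pair of weight zero has $\langle X,S\rangle=0$. On pairs of positive weight $t$, the quantity $\langle X,S\rangle/t$ is additive.*
2. *Levels add when pairs are added, and they are preserved by $(X,S)\mapsto G\cdot(X,S)$. A pair has level $c>0$ if and only if $X,S\succ0$ and $\lambda_{\min}(XS)\ge c^2$.*

*Proof.* Part 1 follows from $\langle X,S\rangle=t(\langle C,X\rangle-b^\top y)$.

For part 2, add the block matrices, or apply the congruence by $\operatorname{diag}(G,G^{-\top})$. If the pair has level $c>0$, then $Su=0$ forces $cu=0$, so $S\succ0$. For $S\succ0$, the Schur complement shows that level $c$ is equivalent to $X\succeq c^2S^{-1}$. ∎

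### 2.4. Two hyperbolas and a potential function

Fix $0<\eta\le\frac14$ and define
$$\phi(z)=\sqrt{1+z^2},\qquad\chi(z)=\sqrt{\eta^2+z^2},\qquad\psi(z)=\int_0^z2u\Big(1-\frac{\chi(u)}{\phi(u)}\Big)du.$$
For $Z\in\mathbb S^n$, the matrices $\phi(Z)\pm Z$ are positive definite with product $I$. Likewise, $\chi(Z)\pm Z$ are positive definite with product $\eta^2I$. The potential $\Psi(Z)=\operatorname{tr}\psi(Z)$ takes the place of a kernel-based barrier in our analysis.

**Lemma 2.3.** *We have $\psi(z)\ge z^2/2$ for $|z|\le\frac14$. Moreover, for all real $z$ and $w$,*
$$\psi(w)+2\chi(w)\big(\phi(w)-\phi(z)\big)\le\psi(z)+2z(w-z)+2(w-z)^2.\tag{2.5}$$

*Proof.* For $|u|\le\frac14$ we have $\chi(u)/\phi(u)\le\frac12$, which gives the first claim.

For the second, fix $w$ and let
$$f(z)=\psi(z)+2z(w-z)+2(w-z)^2+2\chi(w)\phi(z).$$
Since $\psi'(z)=2z-2\chi(z)\phi'(z)$, we obtain
$$f'(z)=2(z-w)+2\big(\chi(w)-\chi(z)\big)\phi'(z).$$
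Both $\chi$ and $\phi$ are $1$-Lipschitz, so $(z-w)f'(z)\ge0$. Hence $f(w)\le f(z)$, which is (2.5). ∎

## 3. The algorithm and its complexity

Let $0<\theta<1$ be the update parameter, and set
$$\kappa=\frac1{1-\theta},\qquad\beta=\sqrt\kappa,\qquad s=\beta+\frac12.$$
For an integer $r$ with $0\le r\le\sqrt{\tau\kappa n}$, we take
$$\eta=\frac{r+1}{384\,\tau\beta n}\le\frac14.$$

An outer iteration builds the next point as a normalized sum of pairs of known weight. This sum consists of a part whose level grows steadily and a remainder close to $G\cdot(\phi(Z)+Z,\phi(Z)-Z)$. The scaling $W=GG^\top$ follows only the remainder, and it is corrected only along eigenvectors of $Z$ whose eigenvalues leave $[-\frac18,\frac18]$.

**Algorithm 3.1.**

*Input:* $\tau$, $\theta$, $r$ as above, an accuracy $\varepsilon>0$, and $(X,S)=(X^0,S^0)\in\mathcal N(\tau)$.

While $\langle X,S\rangle>\varepsilon$, perform the following *outer iteration*.

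**Step 0 (factorization).** Compute the NT scaling $W_0$ of $(X,S)$ and the inverse of $M(W_0)$. Set
$$\mu=\frac{\langle X,S\rangle}{\tau n},\qquad (X_0,S_0)=\mu^{-1/2}(X,S),\qquad G_0=W_0^{1/2},$$
and put $Z_0=E_0=F_0=0$ and $a_0=0$. For $k=0,1,\dots$, perform Steps 1–3, which form an *inner iteration*.

**Step 1 (direction).** For $\alpha\ge0$, let $\Delta=\Delta(\alpha)\in\mathbb S^n$ be the matrix for which
$$D_X=\alpha\big(\chi(Z_k)+Z_k\big)+E_k+\Delta,\qquad D_S=\alpha\big(\chi(Z_k)-Z_k\big)+F_k-\Delta\tag{3.1}$$
make $G_k\cdot(D_X,D_S)$ a pair of weight $\alpha\eta s/\sqrt\mu$.

**Step 2 (step size).** Let $\alpha_k$ be the largest $\alpha\in[0,\frac18]$ with $\|\Delta(\alpha)\|\le\frac18$. Using $\alpha=\alpha_k$, set
$$\Delta_k=\Delta(\alpha_k),\qquad(X_{k+1},S_{k+1})=(X_k,S_k)+G_k\cdot(D_X,D_S),\qquad a_{k+1}=a_k+\alpha_k\eta.$$
If $a_{k+1}\ge2\beta$, end the outer iteration with
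$$(X,S):=\frac{\sqrt\mu}{1+sa_{k+1}}(X_{k+1},S_{k+1}).$$

**Step 3 (correction).** Let $Y=Z_k+\Delta_k$. Split its spectral decomposition as $Y=Z_{k+1}+Y'$, where $Y'$ contains exactly the eigenvalues of modulus greater than $\frac18$. Set
$$r_k=\operatorname{rank}Y',\qquad T=\big(\phi(Y')+Y'\big)^{1/2},\qquad R=\phi(Y)-\phi(Z_k),$$
$$G_{k+1}=G_kT,\qquad E_{k+1}=T^{-1}RT^{-1},\qquad F_{k+1}=TRT.$$

To carry out Step 1, put $W_k=G_kG_k^\top$ and write
$$G_k\cdot(D_X,D_S)=\alpha\eta s(X_0,S_0)+(\Delta X,\Delta S).$$
Since (3.1) prescribes only the sum $D_X+D_S$, the requirement is the system (2.3) with $W=W_k$ and
$$B=G_k(E_k+F_k)G_k^\top+\alpha\Big[2G_k\chi(Z_k)G_k^\top-\eta s(X_0+W_kS_0W_k)\Big].$$
Thus $\Delta(\alpha)$ is unique and affine in $\alpha$, and two Newton systems with the same matrix determine it.

In Step 3, $T$ is the identity on the kernel of $Y'$. Hence $W_{k+1}-W_k=G_k(T^2-I)G_k^\top$ has rank $r_k$. Changing one eigenvalue of $T^2$ at a time gives $r_k$ rank-one corrections, each of which preserves positive definiteness.

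We now fix one outer iteration. Write $e_k^2=\|E_k\|^2+\|F_k\|^2$ and $\Delta_{-1}=0$. For every $\Delta\in\mathbb S^n$,
$$\langle E_k+\Delta,F_k-\Delta\rangle=\langle E_k,F_k\rangle+\langle F_k-E_k,\Delta\rangle-\|\Delta\|^2\le\tfrac12\big(e_k^2-\|\Delta\|^2\big).\tag{3.2}$$

**Lemma 3.2.** *At every inner iteration, $\|Z_k\|_2\le\frac18$ and $e_k\le\frac12\|\Delta_{k-1}\|$. The step size $\alpha_k$ exists and is positive, and either $\alpha_k=\frac18$ or $\|\Delta_k\|=\frac18$.*

*Proof.* The two bounds hold for $k=0$. Assume them for $k$. For $\alpha=0$ the weight in Step 1 is zero, so the left side of (3.2) vanishes at $\Delta(0)$. Hence $\|\Delta(0)\|\le e_k\le\frac1{16}$, and the claims on $\alpha_k$ follow by continuity.

In Step 3, $\|Z_{k+1}\|_2\le\frac18$ by construction, and $\|Y\|_2\le\frac14$. Since $|\phi'|\le\frac14$ on $[-\frac14,\frac14]$, (2.1) gives $\|R\|\le\frac14\|\Delta_k\|$. Also, $T^{\pm2}=\phi(Y')\pm Y'$ has spectral norm at most $\phi(\frac14)+\frac14<\frac43$. Therefore
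$$e_{k+1}^2\le2\left(\tfrac43\right)^2\|R\|^2\le\tfrac29\|\Delta_k\|^2\le\tfrac14\|\Delta_k\|^2.\qquad∎$$

**Lemma 3.3.** *For $k\ge1$, the pair $(X_k,S_k)$ has weight $(1+sa_k)/\sqrt\mu$ and level $a_k+\frac34$.*

*Proof.* The weight follows from Lemma 2.2. For the level, we show that at the start of inner iteration $k$,
$$(X_k,S_k)=(\hat X_k,\hat S_k)+G_k\cdot\big(\phi(Z_k)+Z_k-E_k,\ \phi(Z_k)-Z_k-F_k\big),\tag{3.3}$$
where $(\hat X_k,\hat S_k)$ has level $a_k$. For $k=0$, use (2.2) and take $(\hat X_0,\hat S_0)=G_0\cdot(V-I,V-I)$.

Assume (3.3) and put
$$(\hat X_{k+1},\hat S_{k+1})=(\hat X_k,\hat S_k)+G_k\cdot\big(\alpha_k(\chi(Z_k)+Z_k),\ \alpha_k(\chi(Z_k)-Z_k)\big).$$
This pair has level $a_k+\alpha_k\eta=a_{k+1}$. With $Y=Z_k+\Delta_k$, (3.1) gives
$$(X_{k+1},S_{k+1})=(\hat X_{k+1},\hat S_{k+1})+G_k\cdot\big(\phi(Z_k)+Y,\ \phi(Z_k)-Y\big).$$
Both matrices $\phi(Z_k)\pm Y$ dominate $\frac34I$, so the last pair has level $\frac34$. This proves the level claim for $k+1$.

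If Step 3 is executed, then
$$\phi(Z_k)\pm Y=\phi(Y)\pm Y-R,\qquad\phi(Y)\pm Y=T^{\pm1}\big(\phi(Z_{k+1})\pm Z_{k+1}\big)T^{\pm1}.$$
The second identity is checked on each eigenvector of $Y$. Together they give (3.3) for $k+1$. ∎

In particular, every inner iterate is strictly feasible after division by its weight.

The next lemma charges a fixed amount to each rank-one correction. Define
$$c_k=\langle\chi(Z_k)+Z_k,F_k\rangle+\langle\chi(Z_k)-Z_k,E_k\rangle,$$
$$h_k=\Psi(Z_k)+2\langle Z_k,\Delta_k\rangle+2\|\Delta_k\|^2.$$

**Lemma 3.4.** *We have $h_k\ge0$. If Step 3 is executed at iteration $k$, then*
$$\Psi(Z_{k+1})+c_{k+1}+\frac{r_k}{128}\le h_k.$$

*Proof.* By Lemma 2.3, $h_k\ge\frac12\|Z_k+2\Delta_k\|^2\ge0$. Each nonzero eigenvalue of $Y'$ has modulus in $(\frac18,\frac14]$, so the same lemma gives
$$\Psi(Z_{k+1})+\frac{r_k}{128}\le\Psi(Y).\tag{3.4}$$

Let $\xi(w)=\chi(w)$ for $|w|\le\frac18$, and $\xi(w)=\eta\phi(w)$ otherwise. Evaluating on the eigenvectors of $Y$, we find
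$$T\big(\chi(Z_{k+1})+Z_{k+1}\big)T+T^{-1}\big(\chi(Z_{k+1})-Z_{k+1}\big)T^{-1}=2\xi(Y).$$
Applying (2.1) to $Z_k$ and $Y$ therefore yields
$$c_{k+1}=2\langle\xi(Y),R\rangle=2\sum_{i,j}p_{ij}\,\xi(w_j)\big(\phi(w_j)-\phi(z_i)\big).$$
If $|w_j|>\frac18$, then $\phi(w_j)>\phi(z_i)$ for all $i$, and $\eta\phi(w_j)\le\chi(w_j)$. Replacing $\xi$ by $\chi$ can thus only increase the sum. Now multiply (2.5), with $z=z_i$ and $w=w_j$, by $p_{ij}$ and sum over $i,j$. By (2.1), the result is $\Psi(Y)+c_{k+1}\le h_k$. Combining this with (3.4) proves the lemma. ∎

We measure the duality gap by
$$g_k=\frac{\eta s\,\langle X_k,S_k\rangle}{1+sa_k}.$$
Then $g_0=\eta s\tau n$, and $g_k>0$ by Lemma 3.3.

**Lemma 3.5.** *For every $j\ge1$ for which $(X_j,S_j)$ is generated,*
$$g_j+\sum_{k=0}^{j-1}\|\Delta_k\|^2+\frac1{128}\sum_{k=0}^{j-2}r_k\le\eta n(\tau s+a_j).\tag{3.5}$$

*Proof.* The additivity in Lemma 2.2 gives $g_{k+1}-g_k=\langle D_X,D_S\rangle/\alpha_k$. Expanding (3.1) and using (3.2), we get
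$$g_{k+1}-g_k\le\alpha_kn\eta^2-2\langle Z_k,\Delta_k\rangle+c_k+\frac{e_k^2-\|\Delta_k\|^2}{2\alpha_k}.$$
If $\alpha_k<\frac18$, the last numerator is negative by Lemma 3.2. Hence in all cases the last term is at most
$$4\big(e_k^2-\|\Delta_k\|^2\big)\le\|\Delta_{k-1}\|^2-4\|\Delta_k\|^2.$$
Adding $h_k$ to both sides gives
$$g_{k+1}+h_k\le g_k+\Psi(Z_k)+c_k+\eta n(a_{k+1}-a_k)+\|\Delta_{k-1}\|^2-2\|\Delta_k\|^2.$$
Sum this over $k=0,\dots,j-1$. By Lemma 3.4, we may bound $h_k$ from below by $\Psi(Z_{k+1})+c_{k+1}+r_k/128$ for $k\le j-2$, and $h_{j-1}$ by zero. Since $\Psi(Z_0)=c_0=0$, the sum telescopes to (3.5). ∎

**Theorem 3.6.** *Let $\tau\ge2$, $0<\theta<1$ and $\kappa=1/(1-\theta)$, and let $r$ be an integer with $0\le r\le\sqrt{\tau\kappa n}$. Suppose that $(X^0,S^0)\in\mathcal N(\tau)$ and $0<\varepsilon<\langle X^0,S^0\rangle$. Then each outer iteration of Algorithm 3.1 returns a pair in $\mathcal N(\tau)$ and divides the duality gap by at least $\kappa$. It uses one factorization, at most $r$ rank-one corrections, and at most*
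$$\frac{6150\,\tau\kappa n}{r+1}$$
*inner iterations. The algorithm stops after at most $\big\lceil\frac1\theta\log\frac{\langle X^0,S^0\rangle}\varepsilon\big\rceil$ outer iterations.*

*Proof.* We always have $a_j<2\beta+\frac1{32}$. Since $\tau\ge2$ and $\beta>1$, this gives $\tau s+a_j<3\tau\beta$. The right side of (3.5) is therefore less than $(r+1)/128$.

An iteration with $\alpha_k<\frac18$ contributes $\frac1{64}$ to the left side, so there are fewer than $(r+1)/2$ such iterations. Every other iteration increases $a_k$ by $\eta/8$, so there are at most $16\beta/\eta+1$ of those. The inner loop thus ends after
$$N\le\frac{6144\,\tau\kappa n}{r+1}+1+\frac{r+1}2\le\frac{6150\,\tau\kappa n}{r+1}$$
iterations, where we used $(r+1)^2\le4\tau\kappa n$. Step 3 is executed only for $k\le N-2$. By (3.5) with $j=N$, the total number of corrections is less than $r+1$.

Let $a=a_N$. Then $a\ge2\beta>2$ and $1\le s\le(a+1)/2$. From (3.5) and $\tau\ge2$,
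$$\frac{\langle X_N,S_N\rangle}n\le\Big(\tau+\frac as\Big)(1+sa)\le\tau\Big(1+sa+\frac a2+\frac{a^2}2\Big)\le\tau(1+a+a^2)\le\tau\Big(a+\frac34\Big)^2.$$
Lemmas 2.2 and 3.3 give $\lambda_{\min}(X_NS_N)\ge(a+\frac34)^2$, so the normalized pair lies in $\mathcal N(\tau)$.

Finally, $1+sa\ge\beta a+a/2\ge\beta(a+1)$. The new gap is therefore at most
$$\tau n\mu\,\frac{(a+\frac34)^2}{(1+sa)^2}\le\frac{\tau n\mu}\kappa,$$
and $\tau n\mu$ is the old gap. The number of outer iterations follows from $\log\kappa\ge\theta$. ∎

**Corollary 3.7.** *Fix $\tau$ and $\theta$, let $(X^0,S^0)\in\mathcal N(\tau)$ have gap $O(n)$, and take $r=\lfloor\sqrt n\rfloor$. For $\varepsilon\le\frac12$, Algorithm 3.1 uses $O(\log\frac n\varepsilon)$ factorizations and $O(\sqrt n\log\frac n\varepsilon)$ inner iterations and rank-one corrections. With ordinary matrix multiplication, and a charge of $O(n^3)$ per spectral decomposition, its arithmetic cost is*
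$$O\Big((mn^3+m^2n^2+n^{3.5})\log\frac n\varepsilon\Big).$$

*Proof.* The counts follow from Theorem 3.6. Since $m\le n^2$, a factorization costs $O(mn^3+m^2n^2)$, and an inner iteration without its corrections costs $O(mn^2+n^3)$. By (2.4) and the Woodbury formula, a correction costs $O(mn^2+m^2n+n^3)$. ∎

For dense data with $m\ge\sqrt n$, a whole outer iteration thus has the same cost bound as one inner iteration of [21]. The total bound improves by a factor of order $\sqrt n\log n$.

**Remark 3.8.** The corollary covers the starting points used for the best large-update bound of [21]. The kernel $\psi_p$ of that paper satisfies
$$\psi_p(t)+2\ge\frac{t^2}2+\frac1p(\tanh 1\,\coth t)^p.$$
The initial condition there is $\sum_i\psi_p(t_i)=O(n)$, where $t_i=\sqrt{\lambda_i(X^0S^0)}$. For $p=\Theta(\log n)$, it implies $\sum_it_i^2=O(n)$ and $\coth t_i=O(1)$. Hence $(X^0,S^0)\in\mathcal N(\tau)$ for a constant $\tau$.

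## 4. Optimality of the trade-off

We consider problems with $C=I$ and $b=\mathcal AI$, for arbitrary $m$. Such a problem is described by its subspace $\mathcal L\subseteq\mathbb S^n$. The pair $(I,I)$ is central, with gap $n$ and NT scaling $I$. A pair $X,S\succeq0$ is feasible if and only if $X-I\in\mathcal L$ and $S-I\in\mathcal L^\perp$, and then
$$\langle X,S\rangle=\operatorname{tr}X+\operatorname{tr}S-n.\tag{4.1}$$

A *method with rank budget $r$* is a deterministic algorithm that knows $n$ and learns about $\mathcal L$ only through adaptive queries $(W,B)$. Each query is answered by the solution of (2.3). The ranges of all the matrices $W-I$ must together span a space of dimension at most $r$. All other computation is free, and no neighborhood is imposed.

Let $N^*(n,\kappa,r)$ be the least worst-case number of queries with which such a method finds a feasible pair of gap at most $n/\kappa$. For a subspace $\mathcal U\subseteq\mathbb R^n$, put
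$$\mathcal T(\mathcal U)=\operatorname{span}\{uv^\top+vu^\top:u\in\mathcal U,\ v\in\mathbb R^n\}.$$

**Lemma 4.1.** *Let $\mathcal K^+\subseteq\mathcal L$ and $\mathcal K^-\subseteq\mathcal L^\perp$ be subspaces whose sum $\mathcal K$ contains $B$ and $\mathcal T(\mathcal U)$. If $\operatorname{range}(W-I)\subseteq\mathcal U$, then the solution of (2.3) lies in $\mathcal K^+\times\mathcal K^-$ and is determined by $\mathcal K^+$, $\mathcal K^-$, $W$ and $B$.*

*Proof.* For every symmetric $H$ we have $WHW-H\in\mathcal T(\mathcal U)$. Thus $(\Delta X,\Delta S)\mapsto\Delta X+W\Delta SW$ maps $\mathcal K^+\times\mathcal K^-$ into $\mathcal K$. Taking the inner product with $\Delta S$ shows that the map is injective. The dimensions agree, so it is bijective. ∎

**Theorem 4.2.** *For $n\ge40$, $2\le\kappa\le n$ and integers $0\le r\le n/20$,*
$$N^*(n,\kappa,r)=\Theta\Big(\sqrt{\kappa n}+\frac{\kappa n}{r+\sqrt\kappa}\Big),$$
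*with absolute constants.*

*Proof. Upper bound.* We run one outer iteration of Algorithm 3.1 from $(I,I)$ with $\tau=2$. If $r\ge\sqrt\kappa$, use the rank parameter $\min\{r,\lfloor\sqrt{2\kappa n}\rfloor\}$ and apply Theorem 3.6.

If $r<\sqrt\kappa$, use the rank parameter $\lfloor\sqrt\kappa\rfloor$, but simulate the run with queries that have $W=I$. For each correction vector $v$, query the $n$ matrices $vu^\top+uv^\top$, where $u$ runs through a basis of $\mathbb R^n$. Replace each query $(W,B)$ by $(I,B)$. Lemma 4.1, applied to the spans of the primal and dual answers, recovers the solution for $(W,B)$. The total is $O(n\sqrt\kappa)$ queries, which is within the claimed bound.

*Lower bound.* We use a resisting oracle in the manner of [14]. Suppose that a method succeeds with $N$ queries and that
$$\nu:=N+1<\frac1{1000}\max\Big\{\sqrt{\kappa n},\ \frac{\kappa n}{r+\sqrt\kappa}\Big\}.\tag{4.2}$$
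We derive a contradiction. This suffices because $N\ge1$: only $(I,I)$ is feasible for every $\mathcal L$.

*Parameters.* Write $n=n_0+4d$ with integers $n_0,d$ such that $n/\kappa<n_0\le n/\kappa+4$. Then $n_0\le5n/\kappa$ and $d\ge n/10$. Put
$$\ell=\lfloor40\nu/n\rfloor+1,\qquad\rho=\min\{\ell+r,\ \ell\nu\}.$$
By (4.2), $\ell\le\sqrt\kappa/25+1\le\min\{2\sqrt\kappa,n/20\}$.

If the first term attains the maximum in (4.2), then $\ell=1$ and $\rho\nu\le\nu^2$. Otherwise we use $\rho\nu\le2(r+\sqrt\kappa)\nu$. In both cases $\rho\nu\le\kappa n/500$. Consequently,
$$\ell+r\le d,\qquad\ell(d-r)>2\nu,\qquad\rho\nu n_0\le d^2.\tag{4.3}$$

*The invariant.* Partition the coordinates into blocks $0,1,2,3,4$ of sizes $n_0,d,d,d,d$. Write $X_{[ij]}$ for a block of $X$, and $I_j$ for the orthogonal projector onto block $j$. Let $\mathcal D_{12}$ be the space of trace-zero symmetric matrices supported on the blocks $[11]$ and $[22]$, and define $\mathcal D_{34}$ likewise. The oracle starts with
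$$\mathcal K^+=\mathcal D_{34}+\mathbb R(I_1+I_2),\qquad\mathcal K^-=\mathcal D_{12}+\mathbb R(I_3+I_4),\qquad H=I_0,\qquad P=P'=0.$$
Writing $\mathcal K=\mathcal K^++\mathcal K^-$, it maintains
$$\begin{gathered}\mathcal K^+\perp\mathcal K^-,\qquad H\perp\mathcal K,\qquad\|H\|^2=n_0,\\ I_0+P-H\in\mathcal K^-,\qquad I_0+P'-H\in\mathcal K^+.\end{gathered}\tag{4.4}$$

*Answering a query.* Consider the $k$th query, $k\le\nu$, with right-hand side $B_k$. Let $\mathcal U_k$ be the span of the ranges of $W-I$ over the first $k$ queries, and put
$$\mathcal K'=\mathcal K+\mathcal T(\mathcal U_k)+\mathbb RB_k.$$
Let $Q$ be the orthogonal projection of $H$ onto $\mathcal K'$. Then $Q\perp\mathcal K$ and $\|Q\|^2\le n_0$.

Choose a symmetric matrix $P_k$, supported on the blocks $[12]$ and $[21]$, such that:

- $P_k$ is orthogonal to $\mathcal K'$ and to $H$, and $\|P_k\|^2=2\|Q\|^2$;
- its block $[12]$ has rank at most $\ell$ and vanishes outside its first $\ell+r$ rows.

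Choose $P_k'$ in the same way on the blocks $[34]$ and $[43]$. We verify below that these choices are possible.

Put $J_k=(P_k-P_k')/2$, so that $\|J_k\|=\|Q\|$. Add $Q+J_k$ to $\mathcal K^-$. Add to $\mathcal K^+$ the matrix $Q-J_k$ and the orthogonal complement of $\mathcal K+\mathbb RQ$ in $\mathcal K'$. Finally, replace $P$, $P'$ and $H$ by
$$P+P_k,\qquad P'+P_k',\qquad H-Q+\tfrac12(P_k+P_k').$$

The new $\mathcal K$ is $\mathcal K'+\mathbb RJ_k$, and $Q+J_k\perp Q-J_k$. The matrix $\frac12(P_k+P'_k)$ has norm $\|Q\|$ and is orthogonal to $\mathcal K'$, to $J_k$ and to the old $H$. The matrices $I_0+P-H$ and $I_0+P'-H$ change by $Q+J_k$ and $Q-J_k$, respectively. Hence (4.4) is preserved.

The oracle now answers as in Lemma 4.1. All its answers so far are correct for every $\mathcal L$ with $\mathcal K^+\subseteq\mathcal L$ and $\mathcal K^-\subseteq\mathcal L^\perp$.

*Existence of $P_k$.* Among the vectors orthogonal to $\mathcal U_k$, choose an $\ell$-dimensional space supported on the first $\ell+r$ coordinates of block 1, and a $(d-r)$-dimensional space supported on block 2. The matrices $uv^\top+vu^\top$, with $u$ and $v$ in these two spaces, span a space of dimension $\ell(d-r)>2\nu$. All its elements have the required support and rank, and are orthogonal to the initial $\mathcal K$ and to $\mathcal T(\mathcal U_k)$.

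It remains to impose orthogonality to $B_1,\dots,B_k$, to $J_1,\dots,J_{k-1}$ and to $H$. These are $2k\le2\nu$ homogeneous linear conditions, so a nonzero solution exists and can be scaled. The same argument applies to $P_k'$.

Orthogonality to $J_j$ implies $P_k\perp P_j$ for $j<k$. Thus, throughout the process,
$$\|P_{[12]}\|^2\le\nu n_0,\qquad\operatorname{rank}P_{[12]}\le\rho.$$
By (4.3), the singular values of $P_{[12]}$ sum to at most $d$. The same holds for $P'_{[34]}$.

*The output.* When the method returns $(X,S)$, process one further query $(I,S-I)$, and then fix $\mathcal L=\mathcal K^+$. Feasibility gives $X-I\in\mathcal K^+$ and $S-I\in\mathcal L^\perp\cap\mathcal K=\mathcal K^-$.

Since $X-I\perp\mathcal D_{12}$, we have $X_{[11]}=X_{[22]}=tI$ for some $t$. As $X\succeq0$, it follows that $\|X_{[12]}\|_2\le t$. Orthogonality to $I_3+I_4$ gives $\operatorname{tr}X_{[33]}+\operatorname{tr}X_{[44]}=2d$. By (4.4), $X-I\perp I_0+P$, so
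$$\operatorname{tr}X_{[00]}=n_0-2\operatorname{tr}\big(P_{[12]}^\top X_{[12]}\big)\ge n_0-2dt.$$
Adding the traces of the diagonal blocks gives $\operatorname{tr}X\ge n_0+2d$.

The same argument, with $P'$ and the blocks 3 and 4, gives $\operatorname{tr}S\ge n_0+2d$. By (4.1), $\langle X,S\rangle\ge n_0>n/\kappa$, a contradiction. ∎

In this model, halving the gap with $O(\sqrt n)$ Newton systems therefore requires a rank budget of order at least $\sqrt n$, and no budget up to $n/20$ permits $o(\sqrt n)$ systems.

## 5. Conclusions

We have shown that a large update for SDO, from a feasible point in a fixed wide neighborhood, can be completed with one factorization, $O(\sqrt n)$ inner iterations and $O(\sqrt n)$ rank-one corrections of the scaling matrix. Theorem 4.2 gives the exact order of the trade-off between Newton systems, rank and gap reduction in its range of parameters.

The lower bound concerns deterministic methods and the worst case over $m$. It does not cover randomized methods or problems with few constraints. We have not optimized the constants or tested the algorithm numerically, and its behavior in finite precision remains to be studied.
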